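# Parallel approximation of covering integer programs with multiplicity constraints, and a dichotomy for nonlinear rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that covering integer programs with upper bounds on the variables and arbitrary binary-encoded coefficients can be approximated to within $O(\log k)$ in NC, and to within $\ln k+\ln\ln k+O(1)$ in expectation in RNC. Here $k$ is the largest number of rows in which a variable occurs, and no constraint is violated. Sequentially, we obtain expected ratio $2\ln k+8$ for 0/1 programs whose rows are monotone gross substitutes functions. Unless NP has randomized quasipolynomial-time algorithms, these functions form the largest class that admits a polylogarithmic ratio and is closed under minors, direct sums, truncation, and addition of nonnegative linear functions.

**Key words.** covering integer programs, knapsack-cover inequalities, primal-dual, parallel, approximation, gross substitutes

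## 1. Introduction.

A *covering integer program with multiplicity constraints* has the form

$$\min\ c\cdot x\quad\text{s.t.}\quad \sum_j w_{ej}x_j\ge r_e\ \ (e=1,\dots,n),\qquad x_j\in\{0,1,\dots,d_j\},$$

where all data are nonnegative rationals. We write $k$ for the largest number of nonzero entries in a column, so $k\le n$. More generally, a *covering program* has a set $V$ of columns with costs. Each row $e$ has a scope $V_e\subseteq V$, a monotone set function $f_e$ on $V_e$, and a requirement $r_e$. The goal is a cheapest $S\subseteq V$ with $f_e(S\cap V_e)\ge r_e$ for all $e$. In this case $k$ is the largest number of scopes containing one column.

Berger, Rompel, and Shor [BRS94] gave the first parallel logarithmic approximation for set cover. Rajagopalan and Vazirani [RV98] obtained an $O(\log n)$ ratio in RNC for covering integer programs without the bounds $d_j$; see also Srinivasan [Sr01]. With the bounds present, the analysis in [RV98] depends on the magnitudes of the integer data. The ratio is logarithmic in the largest column sum, and the time is polynomial in the *number of bits* of the requirements. Later parallel algorithms for submodular cover [RZT22] have the same two dependences. Prompted by multiplicity constraints, [RV98] ends by asking whether some larger class of programs has an $O(\log n)$ approximation, even a sequential one.

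Kolliopoulos and Young [KY05] handled multiplicity constraints sequentially, using the knapsack-cover inequalities of Carr et al. [CFLP00]. Their $O(\log k)$ ratio was sharpened by Chen, Harris, and Srinivasan [CHS16], and then to $\ln k+\ln\ln k+O(1)$ by Chekuri and Quanrud [CQ19]. These algorithms generate inequalities one after another from an exponentially large family. The parallel solvers for positive linear programs [LN93, Yo01] need the inequalities listed in advance.

For submodular rows, Wolsey's greedy algorithm [Wo82] has a ratio that depends on the range of the function values. Other work allows the requirements to be missed by a constant factor or treats coverage functions; see [BCK25] and its references.

This paper takes up both the parallel and the sequential form of the question.

1. **Linear rows (Theorem 4.1).** With multiplicity constraints and arbitrary coefficients, ratio $O(\log k)$ is attainable in NC. The ratio of [CQ19] is attainable, in expectation, in RNC. To our knowledge, no polylogarithmic ratio was known for this problem in RNC.
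2. **Gross substitutes rows (Theorem 5.1).** If every $f_e$ is a monotone gross substitutes function given by a value oracle, a sequential randomized algorithm satisfies all rows exactly at expected cost at most $(2\ln k+8)\,\mathrm{OPT}$. The ratio depends neither on the function values nor on the sizes of the scopes.
3. **Other rows (Theorem 6.1).** Suppose that a class of monotone functions is closed under four elementary operations and has a member that is not gross substitutes. Then its covering programs cannot be approximated to within $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasipolynomial-time algorithms.

Our parallel algorithm is for linear rows only. Its polylogarithmic running time has a large exponent, which we have not tried to reduce.

## 2. A closer look at multiplicity constraints.

Rows are linear until section 5. Replace each variable by $O(\log(d_j+1))$ columns of type 0/1, standing for $1,2,4,\dots$ copies and a remainder. This changes neither OPT nor $k$. Buy all columns of cost zero and delete the rows that are then satisfied. We assume that the program is feasible and that some row remains. Let $m$ be the number of columns, and let $x^*$ be an optimal 0/1 solution.

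For a set $A$ of columns, the *residual* of row $e$ is $D_e(A)=r_e-\sum_{j\in A}w_{ej}$. When it is positive, define

$$a^A_{ej}=\min\{1,\ w_{ej}/D_e(A)\}\quad(j\notin A),\qquad a^A_{ej}=0\quad(j\in A).$$

The knapsack-cover inequality $a_e^A\cdot x\ge1$ will be called the *cut of $A$*. Every feasible 0/1 vector satisfies it: the columns it uses outside $A$ either include one of coefficient 1, or are all untruncated and have total weight at least $D_e(A)$. Conversely, if a set satisfies the cut, then its union with $A$ satisfies the row.

Fix an integer $\lambda\ge10$, and let $A(x)=\{j:x_j\ge1/\lambda\}$. Say that row $e$ is *settled at $x$* if

$$D_e(A(x))\le0\qquad\text{or}\qquad a_e^{A(x)}\cdot x\ge1-4/\lambda .$$

Call $x$ *ready* if each row is settled at some $x'$ with $0\le x'\le x$. As in [CFLP00, KY05], this is all that rounding requires.

**Lemma 2.0.1.** *A program with one row can be approximated to within 2 in NC.*

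*Proof.* For each column $h$, sort the columns of cost at most $c_h$ by cost per unit weight, and take the shortest satisfying prefix, if there is one. Return the cheapest result. Suppose $h$ is the most expensive column of an optimal solution. Then the prefix without its last column costs at most OPT, and so does the last column. □

## 3. The ideas behind the parallel algorithm.

A natural plan is to write the cut of $A(x)$ for every unsettled row, raise $x$ until these cuts nearly hold, and repeat. A row that stays unsettled has its residual reduced geometrically. This can still be too slow.

**Example 3.0.1.** A row has two columns of weight $4^{-l}$ for each level $l=1,\dots,h$, and its requirement is $\sum_l4^{-l}$. Suppose $A$ has one column from each of the first $l$ levels. One column from each of the next $O(\log\lambda)$ levels satisfies the cut of $A$ up to an error $2/\lambda$. The plan may therefore take $\Omega(h/\log\lambda)$ rounds. □

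We shorten such chains by *forecasting* which columns will enter $A(x)$. Each row makes offers to its columns that decrease harmonically from the heaviest to the lightest. The columns whose cost is met form the forecast $U$. We then write cuts in advance, as though heavy columns of $U$ had already been bought.

A wrong forecast does no harm to validity, because every cut holds for $x^*$. We also add a small multiple of the forecast to $x$. If the forecast contains many heavy columns that are never bought, this multiple settles the row.

The forecast and the raising of $x$ both lose polylogarithmic factors in cost. We remove these losses by starting from a base point $z$ and allowing only a tiny total increment. If the increment does not suffice, we obtain dual prices that point from $z$ toward $x^*$, and we update $z$ multiplicatively [FS97]. The use of a crude approximation to drive an accurate descent is in the spirit of Sherman [Sh13].

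## 4. The parallel algorithm.

The algorithm, shown in Figure 1, receives a guess $B$ of OPT. Columns of cost more than $B$ are deleted. The parameters are

$$L=\lceil\log_2(4mn)\rceil,\qquad \eta=\frac1{32\lambda^2L^5},\qquad \tau=\Big(\frac2\eta+1\Big)\big(2+\lambda\lceil\log_2(2\lambda m^2)\rceil\big).$$

Let $\delta$ be the largest power of $1/2$ such that

$$2L^2\tau\,\big(\lceil\log_2(m/\delta)\rceil+1\big)\,\delta\le\frac1{2\lambda},\tag{1}$$

and put $\gamma=\delta/\lambda$. Each of $1/\eta$, $\tau$, $1/\delta$, and $1/\gamma$ is $(\lambda L)^{O(1)}$.

```
PARALLEL CIP(B)
z_j ← B/(m c_j) for every column j.
Attempt:  x ← z;  R ← all rows.
  Stage (L times, or until R is empty):
    (a) (U, v) ← FORECAST(R);  x ← x + ηv.
    Round (τ times):
      (b) Delete from R the rows settled at x.  A ← A(x).
      (c) For each e in R, list the columns j of U \ A with
          0 < w_ej < D_e(A), heaviest first.  Write the cut of A.
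          For every prefix P of the list and every b in P, write
          the cut of (A ∪ P) \ {b} if its residual is positive.
      (d) ENFORCE these cuts.  If this fails with prices g,
          multiply each z_j by 1 + γ g_j/(2c_j), rescale z
          to cost B, and begin a new attempt.
    (e) Delete from R the rows settled at x.
Return x.
```

Fig. 1. *Computing a ready vector.*

### 4.1. The subroutines.

Both subroutines use a doubling process of the kind found in [LN93, Yo01].

**Lemma 4.1.1.** *Let $\ell_j(u)\ge0$ be nonincreasing functions of $u\in[0,1]^m$ such that $\sum_ju_j\ell_j(u)\le Y$ for all $u$. Let $s=\max\{0,\lceil\log_2(mB/Y)\rceil\}$. In $s$ parallel steps one can find $u$ such that $c\cdot u\le(s+1)Y$, and $\ell_j(u)<c_j$ whenever $u_j<1$.*

*Proof.* Start from $u_j=\min\{1,Y/(mc_j)\}$, which costs at most $Y$. In each step, replace $u_j$ by $\min\{1,2u_j\}$ for all $j$ with $\ell_j(u)\ge c_j$. A step costs at most $\sum_ju_j\ell_j(u)\le Y$. If $\ell_j(u)\ge c_j$ at the end, this held in every step, by monotonicity. Since $c_j\le B$, we then have $u_j=1$. □

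**FORECAST($R$).** In each row, order the columns of positive weight from heaviest to lightest. Let $N_{ej}(u)$ be the sum of $u_i$ over the columns $i$ up to and including $j$ in the order of row $e$. Define

$$\ell_j(u)=\frac{16\lambda LB}{|R|}\sum_{e\in R:\ w_{ej}>0}\frac1{1+N_{ej}(u)} .$$

For each row, comparison with an integral gives $\sum_ju_j/(1+N_{ej}(u))\le\ln(1+m)\le L$. So Lemma 4.1.1 applies with $Y=16\lambda L^2B$.

Let $U_0=\emptyset$. For $s=1,\dots,L$, apply the lemma to the columns outside $U_{s-1}$, holding the others at zero. Call the result $u^s$, and let $U_s=U_{s-1}\cup\{j:u^s_j=1\}$. Return $U=U_L$ and $v=\sum_su^s$. Each $u^s$ costs at most $LY$, so

$$c\cdot v\le16\lambda L^4B.\tag{2}$$

**ENFORCE.** Write $\bar x_j=\min\{x_j,1\}$. A cut $a$ is *active at $x$* if $a\cdot\bar x<1-2/\lambda$. While some cut is active, perform the following *phase*. Let $H$ be the number of active cuts, and define

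$$\ell_j(u)=\frac{\delta B}{H}\sum_{a\text{ active at }x+u}a_j .$$

A cut active at $x+u$ is active at $x$ and has $a\cdot u<1$. So Lemma 4.1.1 applies with $Y=\delta B$. Add the resulting $u$ to $x$. If more than $H/2$ cuts are still active, *fail* and return the prices $g$, where $g_j$ is the final value of $\ell_j$ if $x_j<1$, and $g_j=0$ otherwise.

### 4.2. Analysis of PARALLEL CIP.

We bound first the number of attempts, then the number of stages that a row can survive. Rounding comes last.

#### 4.2.1. Running time.

A round writes fewer than $2^{2L}$ cuts, so it has at most $2L$ phases. By (1), all phases of an attempt together add at most $B/(2\lambda)$ to the cost of $x$. By (2), the same is true of all executions of step (a). Hence at all times

$$x\ge z,\qquad c\cdot x\le(1+1/\lambda)B.\tag{3}$$

**Lemma 4.2.1.** *If $B\ge\mathrm{OPT}$, at most $3L/\gamma^2$ attempts fail.*

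*Proof.* Consider a failure. If $x_j<1$, then $u_j<1$, so $0\le g\le c$. A column with $x_j\ge1$ has $x_j^*-\bar x_j\le0$. Therefore

$$g\cdot(x^*-z)\ \ge\ g\cdot(x^*-x)\ \ge\ \frac{\delta B}H\sum_{a\text{ active}}a\cdot(x^*-\bar x)\ \ge\ \frac{\delta B}{H}\cdot\frac H2\cdot\frac2\lambda=\gamma B .$$

Let $\pi_j=c_jz_j/B$ and $\rho_j=g_j/c_j\in[0,1]$. Fix a probability vector $\pi^*$ with $\pi^*_j\ge c_jx_j^*/B$ for all $j$. Then $\rho\cdot(\pi^*-\pi)\ge\gamma$. The update in step (d) increases $\Phi=\sum_j\pi_j^*\ln\pi_j$ by

$$\sum_j\pi_j^*\ln\Big(1+\frac{\gamma\rho_j}2\Big)-\ln\Big(1+\frac{\gamma\,\rho\cdot\pi}2\Big)\ \ge\ \frac\gamma2\,\rho\cdot(\pi^*-\pi)-\frac{\gamma^2}8\ \ge\ \frac{\gamma^2}3 .$$

Initially $\Phi=-\ln m$, and always $\Phi\le0$. □

Now fix a stage that ends without a failure, and let $R$ be the set of rows passed to FORECAST. Let $x^0$ be the vector after step (a), and $x^t$ the vector after $t$ rounds. Put $A_t=A(x^t)$ and $Q=A_\tau$. By (3), $c(Q)\le2\lambda B$. For $e\in R$, define

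$$\sigma_e=\sum_{s=1}^L\ \sum_{j\in Q\setminus U_s:\ w_{ej}>0}\frac1{1+N_{ej}(u^s)} .$$

Every $j\notin U_s$ has $\ell_j(u^s)<c_j$. Summing over $s$ and over $j\in Q\setminus U_s$ gives

$$\frac{16\lambda LB}{|R|}\sum_{e\in R}\sigma_e\le L\,c(Q),\qquad\text{so}\qquad\sum_{e\in R}\sigma_e\le\frac{|R|}8 .$$

Thus at least half of the rows of $R$ have $\sigma_e\le1/4$. We will show that none of them survives the stage.

Suppose that $e$ survives and $\sigma_e\le1/4$. Write $w_j=w_{ej}$, $D_t=D_e(A_t)$, and $D=D_\tau$. The row is settled at none of $x^0,\dots,x^\tau$, so all these residuals are positive. Call a column *heavy* if $w_j\ge D$. A heavy column outside $Q$ has coefficient 1 in the cut of $Q$. Consequently,

$$\sum_{j\text{ heavy},\ j\notin Q}x_j^\tau<1-\frac4\lambda .\tag{4}$$

Call a heavy column *mispredicted* if it lies in exactly one of $U$ and $Q$.

**Lemma 4.2.2.** *At most $2/\eta$ columns are mispredicted.*

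*Proof.* Since $x^\tau\ge\eta v$, inequality (4) shows that $v$ has mass less than $1/\eta$ on the heavy columns outside $Q$. In particular, fewer than $1/\eta$ of them lie in $U$.

Let $q_s$ be the number of heavy columns in $Q\setminus U_s$. All columns that precede a heavy column $j$ are heavy, and $u^s$ vanishes on $U_{s-1}$. Hence $N_{ej}(u^s)\le q_{s-1}+1/\eta$. From $\sigma_e\le1/4$ we get

$$q_s\le\tfrac14\,(1+q_{s-1}+1/\eta).$$

It follows that $q_L\le m4^{-L}+(1+1/\eta)/3\le1/\eta$. □

The *milestones* are $D$ and the weights of the mispredicted columns. Let $\theta_t$ be the largest milestone that is at most $D_t$. The next lemma shows that one round brings the residual close to this milestone, however many bits lie in between.

**Lemma 4.2.3.** *For $0\le t<\tau$,*

$$D_{t+1}\le(1-2/\lambda)D_t\qquad\text{and}\qquad D_{t+1}\le2\lambda m^2\theta_t .$$

*Proof.* Every cut written in round $t+1$ has value at least $1-2/\lambda$ at $\bar x^{t+1}$.

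Consider the cut of $A_t$. The coefficients of the columns outside $A_{t+1}$ are no larger than in the cut of $A_{t+1}$. Since $e$ is not settled at $x^{t+1}$, these columns contribute less than $1-4/\lambda$. So the columns of $A_{t+1}\setminus A_t$ contribute more than $2/\lambda$, and their weight exceeds $2D_t/\lambda$. This is the first inequality.

For the second, let $\theta=\theta_t$ and $P=\{j\in Q\setminus A_t:w_j>\theta\}$. Every column of $Q\setminus A_t$ has weight less than $D_t$, because $D>0$. A column with $\theta<w_j<D_t$ is heavy and is not mispredicted. Hence

$$P=\{j\in U\setminus A_t:\ \theta<w_j<D_t\},$$

which is a prefix of the list in step (c).

Take $b\in P$ with $w_b\ge\lambda m\theta$. The set $(A_t\cup P)\setminus\{b\}$ has residual at least $D+w_b$, so its cut was written. Apart from $b$, two kinds of columns contribute to it.

- Those of weight more than $\theta$ are heavy and lie outside $Q$. By (4), they contribute less than $1-4/\lambda$.
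- Those of weight at most $\theta$ contribute at most $m\theta/w_b\le1/\lambda$.

Therefore $x_b^{t+1}>1/\lambda$, and $b\in A_{t+1}$. Every column of $Q\setminus A_{t+1}$ thus has weight less than $\lambda m\theta$. We conclude that $D_{t+1}\le D+\lambda m^2\theta\le2\lambda m^2\theta$. □

**Lemma 4.2.4.** *An attempt that does not fail returns a ready vector.*

*Proof.* We continue with the row $e$ above. The sequence $\theta_t$ is nonincreasing. By Lemma 4.2.3, it takes any one value for at most $2+(\lambda/2)\ln(2\lambda m^2)$ indices $t$. By Lemma 4.2.2, it takes at most $2/\eta+1$ values. This accounts for at most $\tau$ of the $\tau+1$ indices, a contradiction.

So each stage removes at least half of $R$, and $R$ is empty after $L$ stages. Each row was settled when it was removed, and $x$ only increases during an attempt. □

**Lemma 4.2.5.** *If $\lambda=O(\log(2n))$, a ready vector $x$ with $c\cdot x\le(1+1/\lambda)^2\,\mathrm{OPT}$ can be found in NC. Every column in its support costs at most $c\cdot x$.*

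*Proof.* Apply Lemma 2.0.1 to each row, and let $\beta$ be the largest cost found. Then $\beta/2\le\mathrm{OPT}\le n\beta$. In parallel, try values of $B$ that cover this range in steps of factor $1+1/\lambda$. Abandon a run when it exceeds the bound of Lemma 4.2.1, and keep the cheapest vector returned. Both assertions on cost follow from (3).

A run has $(\lambda L)^{O(1)}$ steps, each consisting of sorting and rational arithmetic on polynomially many numbers. The numbers stay short. Every $u_j$ has the form $\min\{1,2^sY/(mc_j)\}$, and every $g_j$ is a scaled sum of cut coefficients. Up to one normalization, the entries of $z$ and $x$ are built from the initial $z$ and these numbers by polylogarithmically many multiplications and additions. □

#### 4.2.2. Approximation guarantee.

We round by sampling and then repairing the rows that are missed, as in [Sr01, CQ19]. Let $x$ be given by Lemma 4.2.5, and put $C_e=\sum_{j:w_{ej}>0}c_jx_j$. Note that $\sum_eC_e\le k\,c\cdot x$.

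Suppose $e$ is settled at $x'\le x$ and has positive residual there. Let $a$ be the cut of $A(x')$, so that $a\cdot x'\ge1-4/\lambda\ge0.6$. Choose the columns $j\notin A(x')$ pairwise independently, with probabilities at least $10x'_j$. The sum $Z$ of the chosen coefficients has mean $\mu\ge6$ and variance at most $\mu$. By Chebyshev's inequality,

$$\operatorname{prob}(Z<1)\le\mu/(\mu-1)^2<1/4.\tag{5}$$

Use probabilities exactly $10x'_j$ on the columns of row $e$, and condition on success. This shows that some set of cost at most $14C_e$ completes $A(x)$ to a set satisfying $e$. Lemma 2.0.1 finds such a set of cost at most $28C_e$, which we call the *repair* of $e$.

**Theorem 4.1.** *Covering integer programs with multiplicity constraints and binary-encoded data can be approximated to within $O(\log(k+1))$ in NC. For $k\ge3$, an RNC algorithm always returns a feasible solution and has expected cost at most $(\ln k+\ln\ln k+O(1))\,\mathrm{OPT}$.*

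*Proof.* For the randomized algorithm, let $\lambda=\lceil\ln k+\ln\ln k\rceil+10$. Choose each column independently with probability $\min\{1,\lambda x_j\}$, and add the repairs of the unsatisfied rows. The sample contains $A(x)$. For a row not satisfied by $A(x)$, the sum $Z$ has mean at least $\mu=\lambda-4$. The Chernoff bound gives $\operatorname{prob}(Z<1)\le\mu\exp(1-\mu)=O(1/k)$. The expected total cost is therefore at most

$$\lambda\,c\cdot x+O(1/k)\sum_eC_e=(\lambda+O(1))\,\mathrm{OPT}.$$

For the deterministic algorithm, let $\lambda=10$. Round the probabilities $\min\{1,10x_j\}$ up to multiples of $1/q$, where $q$ is the least power of two with $q\ge m$. A pairwise independent sample then needs only $q^2$ seeds, and its expected cost is at most $11\,c\cdot x$.

By (5) and Markov's inequality, some seed costs at most $33\,c\cdot x$ and at least halves the total repair cost of the unsatisfied rows. Find one by trying all seeds. After $\lceil\log_2k\rceil+1$ such passes, the remaining repairs cost at most $14\,c\cdot x$, and we buy them. □

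## 5. Gross substitutes rows.

A function $f$ on the subsets of $V$ is *gross substitutes*, or $M^\natural$-concave [KC82, FY03], if for all $X,Y$ and $i\in X\setminus Y$,

$$f(X)+f(Y)\le\max\Big\{f(X-i)+f(Y+i),\ \max_{j\in Y\setminus X}\big[f(X-i+j)+f(Y+i-j)\big]\Big\}.$$

Linear functions, weighted matroid rank functions, and maximum-weight assignment functions are examples. One resulting covering program asks for a cheapest set of edges that, for each of $n$ length functions, contains a spanning tree within a given length budget.

We use the following standard facts on valuated matroids [DW90, Mu03, PL17]. Let $V'$ be a set of $|V|$ dummy columns, and let $p$ be any price vector on $V$.

- Among the $|V|$-element subsets $X$ of $V\cup V'$, those maximizing $f(X\cap V)-p(X\cap V)$ are the bases of a matroid $M_p$.
- The greedy algorithm maximizes this objective over the sets $X$ containing any given set, using polynomially many evaluations of $f$. In particular, it tests independence in $M_p$.

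All function values are assumed to be rationals of polynomially bounded length.

### 5.1. Cuts from prices.

Fix one row $f(S)\ge r$, write $V$ for its scope, and let $x\ge0$. Consider the linear program

$$\max\ \sum_S\nu_Sf(S)\quad\text{s.t.}\quad\sum_S\nu_S=1,\qquad\sum_{S\ni j}\nu_S\le2x_j,\qquad\nu\ge0,$$

and its dual

$$\min\ t+2\,p\cdot x\quad\text{s.t.}\quad t+p(S)\ge f(S)\ \text{ for all }S,\qquad p\ge0 .$$

The greedy algorithm separates over the dual, so an optimal vertex $(t,p)$ can be found in polynomial time [GLS88]. Let $\nu$ be a primal optimum, and let $y\le2x$ be its vector of marginals. Complementary slackness gives two facts:

- every $S$ in the support of $\nu$ has $f(S)=t+p(S)$, and so extends by dummies to a basis of $M_p$;
- $y_j=2x_j$ whenever $p_j>0$.

Put $D=r-t$. If $D>0$, let $a_j=\min\{1,p_j/D\}$. Every set satisfying the row has $p(S)\ge D$, so the cut $a\cdot x\ge1$ holds for all feasible 0/1 vectors. We *accept* $x$ for this row if $D\le0$ or $a\cdot x\ge1$. In the second case $a\cdot y\ge2$.

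**Lemma 5.1.1.** *A vector $x$ with $c\cdot x\le\mathrm{OPT}$ that is accepted by every row can be found in polynomial time.*

*Proof.* Scale the costs to integers. Given $B$, run the ellipsoid method on $\{x\in[0,1]^m:c\cdot x\le B\}$. Stop at an accepted point, and otherwise supply a violated cut. The dual polyhedra do not depend on $x$, so all cuts come from a fixed family of polynomial bit length. The method either stops at an accepted point or proves that $B<\mathrm{OPT}$ [GLS88]. Binary search on $B$ completes the proof. □

### 5.2. Rounding.

Let $x$ be accepted for the row. If $D>0$, let $\rho(W)$ be the largest $a$-weight of a subset of $W$ that is independent in $M_p$. If $D\le0$, set $\rho\equiv1$. Let $g(W)$ be the least cost of a set $T$ such that $W\cup T\cup V'$ spans $M_p$.

**Lemma 5.2.1.** *If $W\cup V'$ spans $M_p$ and $\rho(W)\ge1$, then $f(W)\ge r$.*

*Proof.* Suppose $D>0$. Extend an independent subset of $W$ of $a$-weight at least 1 to a basis $X\subseteq W\cup V'$. Then $p(X\cap V)\ge D$. If $D\le0$, this inequality holds for any basis in $W\cup V'$. In both cases, $f(W)\ge f(X\cap V)=t+p(X\cap V)\ge r$. □

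**Lemma 5.2.2.** *Let $W$ contain each $j$ independently with probability $\min\{1,2\mu x_j\}$. Then*

$$E\,g(W)\le2\exp(-\mu)\sum_{j\in V}c_jx_j,\qquad\operatorname{prob}(\rho(W)<1)\le2\exp(-\mu).$$

*Proof.* We use the Poisson clock argument of [CCPV11]. Let $\phi\ge0$ be a nonincreasing set function such that, for all $W$,

$$\sum_jy_j\big(\phi(W)-\phi(W+j)\big)\ge\phi(W).\tag{6}$$

Let column $j$ arrive at rate $2x_j\ge y_j$, and let $W_s$ be the set that has arrived by time $s$. Then $\frac d{ds}E\phi(W_s)\le-E\phi(W_s)$. Our sample stochastically dominates $W_\mu$, so $E\phi(W)\le\exp(-\mu)\phi(\emptyset)$.

First take $\phi=g$. By the matroid greedy algorithm,

$$g(W)=\int_0^\infty\Big(\operatorname{rank}M_p-\operatorname{rank}\big(W\cup V'\cup\{j:c_j\le\theta\}\big)\Big)\,d\theta .$$

Each $S$ in the support of $\nu$ spans together with $V'$. By submodularity of the rank, the decreases in the integrand caused by the single columns of $S$ add up to at least the integrand. Averaging over $\nu$ and integrating gives (6). Also $g(\emptyset)\le c\cdot y$. This proves the first bound.

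For the second, we may assume $D>0$. The function $\rho$ is monotone and submodular, has increments at most 1, and equals $a(S)$ on the support of $\nu$. Hence

$$\sum_jy_j\big(\rho(W+j)-\rho(W)\big)\ge a\cdot y-\rho(W)\ge2-\rho(W).$$

Let $\phi(W)=2-\rho(W)$ if $\rho(W)<1$, and $\phi(W)=0$ otherwise. When $\rho(W)<1$, adding a column decreases $\phi$ by at least the increase in $\rho$. This includes the case where $\rho$ reaches 1, since $\phi$ then falls by more than 1. So (6) holds. Finally, $\phi(\emptyset)=2$, and $\phi>1$ whenever $\rho<1$. □

**Theorem 5.1.** *Consider a feasible covering program whose rows are monotone gross substitutes functions given by value oracles. A randomized algorithm with polynomial expected running time satisfies every row, at expected cost at most $(2\ln k+8)\,\mathrm{OPT}$.*

*Proof.* Take $x$ from Lemma 5.1.1, and let $C_e=\sum_{j\in V_e}c_jx_j$. Draw one sample $W$ of all columns with $\mu=\lceil\ln k\rceil+2$. For each row, add a cheapest set that completes $W\cap V_e$ to a spanning set of that row's matroid. The expected cost is at most $2\exp(-\mu)C_e$.

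By Lemmas 5.2.1 and 5.2.2, the row is still unsatisfied with probability at most $2\exp(-\mu)$. In that event, draw fresh samples from $V_e$ with parameter 2 until one has $\rho\ge1$, and add that one. Each draw has expected cost at most $4C_e$ and succeeds with probability at least $1-2\exp(-2)>2/3$. The added sample therefore has expected cost at most $6C_e$.

All rows are now satisfied. The expected total cost is at most

$$\big(2\mu+14k\exp(-\mu)\big)\,c\cdot x\le(2\ln k+8)\,\mathrm{OPT}.\qquad\square$$

## 6. Rows that are not gross substitutes.

Call a class of monotone rational set functions *closed* if it is preserved by renaming columns and by the following operations:

1. taking a minor $X\mapsto f(C\cup X)$, where $X$ ranges over the subsets of a set disjoint from $C$;
2. adding a nonnegative linear function;
3. forming the sum of functions on disjoint sets of columns;
4. truncating to $X\mapsto\max\{f(Y):Y\subseteq X,\ |Y|\le s\}$.

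The monotone gross substitutes functions form a closed class [Mu03, BLM04]. We show that no other function can be added. The statement is modeled on the maximal-domain theorem of Gul and Stacchetti for Walrasian equilibria [GS99].

We use the local characterization of [RGP02]. A function $f$ is gross substitutes if and only if it is submodular and every minor $h$ on three columns satisfies, for every naming $a,b,o$ of these columns,

$$h(ab)+h(o)\le\max\{h(ao)+h(b),\ h(bo)+h(a)\}.\tag{7}$$

**Lemma 6.0.1.** *Let $\mathcal F$ be a closed class with a member that is not gross substitutes. For every $d$, there is a row from $\mathcal F$ on columns $a_1,b_1,\dots,a_d,b_d$ and at most $d$ auxiliary columns with the following property. When the auxiliary columns are present, the row is satisfied exactly by the sets containing some pair $\{a_i,b_i\}$. The row can be evaluated in time polynomial in $d$.*

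*Proof.* Below we subtract $h(\emptyset)$ from each minor $h$, which only shifts the requirement.

Suppose the given member is not submodular. It has a minor $h$ on $\{a,b\}$ with $h(ab)>h(a)+h(b)$. Add a linear function so that $h(a)=h(b)=K$. Sum $d$ copies, truncate at 2, and take the requirement to be $h(ab)>2K$.

Otherwise there is a submodular minor $h$ on $\{a,b,o\}$ that violates (7). Add a linear function so that all three singletons have the same value $K$, and write $h(X)=K|X|-\Delta(X)$. The function $\Delta$ does not depend on $K$. It is supermodular and vanishes on sets of size at most 1, so it is nonnegative and monotone. Let $\alpha=\Delta(ab)$. The violation of (7) says that $\Delta(ao)$ and $\Delta(bo)$ exceed $\alpha$, and hence so does $\Delta(abo)$.

Choose $K>\alpha$. Sum $d$ copies, truncate at $d+1$, and take the requirement to be $K(d+1)-\alpha$. The $o_i$ are the auxiliary columns. A set of at most $d+1$ columns that attains the requirement has exactly $d+1$ columns. It therefore has two or more in some copy, and these must be precisely $a_i$ and $b_i$. Conversely, $\{a_i,b_i\}\cup\{o_l:l\ne i\}$ attains the requirement.

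In both cases the function is evaluated by dynamic programming over the copies. □

**Theorem 6.1.** *For every closed class $\mathcal F$, one of the following holds.*

1. *All members are gross substitutes, and covering programs with rows from $\mathcal F$ have the $(2\ln k+8)$-approximation of Theorem 5.1.*
2. *For every $\epsilon>0$, no randomized polynomial-time algorithm approximates these programs to within $2^{\log^{1-\epsilon}n}$, unless NP has randomized quasipolynomial-time algorithms.*

*Proof.* Suppose some member is not gross substitutes. We adapt the usual reduction from label cover to Min-Rep [Ko01].

An instance of label cover consists of a biregular bipartite graph on $I\cup J$ and, for each edge $uv$, a map $\pi_{uv}$ from the labels of $u$ to the labels of $v$. For every $\epsilon>0$, SAT reduces in quasipolynomial time to distinguishing satisfiable instances of size $N$ from those in which every labeling satisfies at most a $2^{-\log^{1-\epsilon/2}N}$ fraction of the edges [Ra98, AL96].

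Identify the labels on side $I$ with $\mathbb Z_d$. Create the following columns:

- $(u,a)$, of cost $1/|I|$, for each $u\in I$ and $a\in\mathbb Z_d$;
- $(v,b,s)$, of cost $1/(d|J|)$, for each $v\in J$, label $b$, and $s\in\mathbb Z_d$.

For each edge $uv$ and each $s\in\mathbb Z_d$, use Lemma 6.0.1 to create a row for the $d$ disjoint pairs

$$\{(u,a),\ (v,\pi_{uv}(a),a+s)\},\qquad a\in\mathbb Z_d .$$

Auxiliary columns cost nothing. The number of rows is $N^{O(1)}$, and a satisfying labeling gives a solution of cost 2.

Now take any solution of cost $\alpha$. Suppose it has $\alpha_u$ columns of $u$ and $d\alpha_v$ columns of $v$. Label each vertex according to a uniformly random one of its chosen columns. The $d$ rows of an edge $uv$ supply $d$ distinct chosen pairs with consistent labels. So the edge is satisfied with probability at least $1/(\alpha_u\alpha_v)$.

The averages of $\alpha_u$ and $\alpha_v$ are at most $\alpha$. By regularity and Markov's inequality, at least half of the edges have $\alpha_u,\alpha_v\le4\alpha$. Some labeling thus satisfies a $1/(32\alpha^2)$ fraction of the edges. For large $N$, an approximation to within $2^{\log^{1-\epsilon}n}$ would distinguish the two cases. □

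*Comment.* Closure is needed for this theorem. For example, a row that is a conjunction of two linear rows need not be defined by a gross substitutes function, yet Theorem 4.1 applies to it.

The forecast of section 4 relies on ordering the columns of a row by weight, and a general gross substitutes row has no such order. We do not know whether the ratio of Theorem 5.1 can be attained with polylogarithmically many rounds of value queries.
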